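# Beyond the Lazy Regime: Exact Instancewise Equivalents of SSL Losses for Any Backbone

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan et al. proved that regression on the datum index (MSE-DIET) has the same minimizers as the spectral contrastive loss (SCL) when the model is linear in its trainable parameters. We extend this equivalence to every network with a linear last layer by replacing the orthogonality constraint on the classifier head with a penalty. Some change is necessary, because no loss of the logits alone is equivalent to SCL in this generality. The resulting method, R-DIET, uses one view and no negative samples. It also reproduces VICReg and every other covariance-regularized loss, including their uncollapsed local minimizers and critical points. We then determine the limits of such equivalences. We (1) characterize the second-order losses that have one; (2) prove that Barlow Twins and InfoNCE have none; and (3) show that, for $N$ instances and width $m$, an equivalent of SCL needs exactly $Nm+m(m+1)/2-1$ parameters after the backbone.

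## 1 Introduction

Most self-supervised learning (SSL) losses compare two views of an example. Parametric instance discrimination instead predicts the index of the example from a single view. Gan et al. connected the two approaches through the notion of an *instancewise equivalent*. Their Theorem 1 matches DIET with InfoNCE for unrestricted encoders. Their Theorem 2 matches MSE-DIET with SCL for linear maps of a fixed feature vector, which models lazy training.

Neither result covers a finite network that learns its features. Such a network must choose among imperfect representations, and two losses with the same unconstrained optimum may choose differently. We ask which pairwise losses have an instancewise equivalent regardless of the architecture. Our **contributions** are:

- We introduce R-DIET, which moves a covariance regularizer from the embeddings to the classifier head (§ 3).
- We prove that R-DIET is exactly equivalent to the corresponding pairwise loss. For SCL this holds for every backbone and every augmentation distribution, and it contains Theorem 2 of Gan et al. (§ 4.1).
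- We characterize the second-order losses that have an equivalent, and we rule out Barlow Twins and InfoNCE (§ 4.2).
- We find the minimum number of parameters of an equivalent of SCL (§ 5).

## 2 Background: Why Feature Learning Breaks the Known Equivalence

**Setting.** The index $i$ is uniform on $[N]$, and the view $x$ is drawn from the augmentation distribution of instance $i$. These distributions are arbitrary and may overlap. Let $x^+$ be a second view of $i$, conditionally independent of $x$, and let $x^-$ be an independent copy of $x$.

A *backbone* is a square-integrable map $h:\mathcal X\to\mathbb R^D$. Given a class $\mathcal H$ of backbones, we optimize over embeddings $g=Ah$ with $h\in\mathcal H$, $A\in\mathbb R^{m\times D}$ and $m\le N$. Every network with a linear last layer has this form. The lazy regime is the case in which $\mathcal H$ has one element. Write
$$\Sigma_g=\mathbb E[g(x)g(x)^\top],\qquad B_g=\mathbb E[g(x)g(x^+)^\top].$$
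The *rank* of $h$ is that of $\Sigma_h$. Its *spectrum* $\lambda(h)\in[0,1]^m$ lists the $m$ largest eigenvalues of $\Sigma_h^\dagger B_h$, padded with zeros if necessary.

**The two losses rank backbones differently.** Up to rescaling and an additive constant, SCL (HaoChen et al., 2021) is
$$\begin{aligned}\mathcal L_{\rm SCL}(g)&=m-2\,\mathbb E\langle g(x),g(x^+)\rangle+\mathbb E\langle g(x),g(x^-)\rangle^2\\&=\mathbb E|g(x)-g(x^+)|^2+\|\Sigma_g-I\|_F^2.\end{aligned}\tag{1}$$
Once the linear layers are optimized, SCL maximizes $\sum_k\lambda_k^2$, whereas MSE-DIET maximizes $\sum_k\lambda_k$ (Appx. A.2). For a single backbone, both select the leading eigenspace. Given spectra $(1,0)$ and $(0.6,0.6)$, however, SCL prefers the first and MSE-DIET prefers the second.

## 3 R-DIET: Moving the Regularizer to the Head

**Motivation.** MSE-DIET minimizes $\frac12\mathbb E|W_Hf(x)-e_i|^2$. Suppose that $W_H$ has orthonormal columns, and multiply both $f$ and $W_H$ by $\sqrt N$. Up to constants, the loss becomes $\mathbb E|f(x)-w_i|^2$, where the rows $w_i$ of the rescaled head $W\in\mathbb R^{N\times m}$ satisfy $W^\top W/N=I$. We replace this constraint by an arbitrary penalty.

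**The method.** Let $R$ be any function from positive semidefinite $m\times m$ matrices to $\mathbb R\cup\{+\infty\}$, and set $C_W=W^\top W/N$. The pairwise loss with regularizer $R$ and its R-DIET counterpart are
$$\mathcal L_R(g)=\mathbb E|g(x)-g(x^+)|^2+R(\Sigma_g),\tag{2}$$
$$\mathcal L^{\rm in}_R(f,W)=2\,\mathbb E|f(x)-w_i|^2+R(C_W).\tag{3}$$
In the *centered* variant, $R$ is applied to the covariance matrices of $g$ and of the rows of $W$, and we assume $m<N$.

| Pairwise loss (population form) | $R(C)$ |
|---|---|
| SCL | $\Vert C-I\Vert_F^2$ |
| Generalized SCL (HaoChen & Ma, 2023) | $\gamma\Vert C-I\Vert_F^2$ |
| VICReg (Bardes et al., 2022), centered | $\alpha\sum_k(1-\sqrt{C_{kk}+\epsilon})_++\gamma\sum_{k\ne l}C_{kl}^2$ |
| Log-determinant loss (Ozsoy et al., 2022), centered | $-\gamma\log\det(C+\epsilon I)$ |
| Whitening constraint, for which (3) is MSE-DIET | $0$ if $C=I$, otherwise $+\infty$ |

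**Cost.** R-DIET needs no second branch and no batch statistics of the embeddings. For differentiable $R$, the gradient in $w_i$ is
$$\tfrac2N\big[2(w_i-\mathbb E[f\mid i])+\nabla R(C_W)w_i\big].$$
It involves the other rows only through $C_W$, which can be updated in $O(m^2)$ operations per changed row.

## 4 Theoretical analysis

### 4.1 A Framework for Equivalence on Every Backbone

We allow very general instancewise losses, so that our negative results cover projectors, biases, temperatures, label smoothing and penalties on the head.

**Definition 1.** An *instancewise loss* is any family of functions $\ell_\vartheta:\mathbb R^D\times[N]\to\mathbb R\cup\{+\infty\}$, $\vartheta\in\Theta$. Its *profile* is
$$I(h)=\inf_\vartheta\mathbb E\,\ell_\vartheta(h(x),i).$$
The profile of a pairwise loss $\mathcal L$ is $J(h)=\inf_A\mathcal L(Ah)$. The two losses are *equivalent* on a set of backbones if $\arg\min_{\mathcal H}I=\arg\min_{\mathcal H}J$ for every subset $\mathcal H$ of it.

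By considering two-element subsets, equivalence means that $I$ is a strictly increasing function of $J$. R-DIET is an instancewise loss with $\vartheta=(A,W)$ and $f=Ah$. We write $J_R$ and $I_R$ for the profiles of (2) and (3).

Call $g$ *uncollapsed* if $B_g$ is invertible, and call $(f,W)$ *uncollapsed* if $\mathbb E[w_if(x)^\top]$ is invertible. The *lift* of an uncollapsed $g$ keeps the backbone and sets
$$f=P_g\,g,\qquad w_i=P_g^{-1}\mathbb E[g\mid i],\qquad P_g=\Sigma_g^{1/2}\big(\Sigma_g^{-1/2}B_g\Sigma_g^{-1/2}\big)^{1/2}\Sigma_g^{-1/2}.\tag{4}$$

**Theorem 1.** *For every dataset and every $R$, the following hold.*

*(a) Suppose that $h$ has rank at least $m$, or that $C\mapsto R(C)+2\operatorname{tr}C$ is nondecreasing in the semidefinite order. Then $I_R(h)=J_R(h)$, and if either infimum is attained, so is the other.*

*(b) Let $\theta\mapsto h_\theta$ be a continuous map from an open subset of a Euclidean space into $L^2$, and optimize $\theta$ jointly with the linear layers. The lift is a value-preserving bijection between the uncollapsed local minimizers of (2) and of (3) that have finite loss.*

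*(c) Suppose also that $\theta\mapsto h_\theta$ is $C^1$ and that $R$ is $C^1$ on positive definite matrices. Then the lift is a value-preserving bijection between uncollapsed critical points. Moreover, if $Ah_\theta$ is uncollapsed and (2) is stationary in $A$ alone, then (2) at that point and (3) at its lift have the same gradient in $\theta$.*

*The centered variant satisfies the same statements with all moments centered and with $\mathbb Ef$ added to each lifted row.*

Any penalty on the backbone parameters may be added to both losses. Part (a) needs some hypothesis, as $h=0$ with the whitening constraint shows. For SCL, $R(C)+2\operatorname{tr}C=\|C\|_F^2+m$ is nondecreasing, so no rank condition is required. In this case the embedding itself can be read off from R-DIET.

**Corollary 1.** *For every dataset and every class $\mathcal H$, the global minimizers of SCL over $\{Ah:h\in\mathcal H\}$ are exactly the functions $(C_W^\dagger)^{1/2}f$, where $(f,W)$ ranges over the global minimizers of*
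$$2\,\mathbb E|f(x)-w_i|^2+\|C_W-I\|_F^2$$
*with $f$ in the same class.*

When $\mathcal H$ has one element, Corollary 1 gives Theorem 2 of Gan et al. (Appx. A.2).

Their definition allows only losses $\mathbb E\,l(W_Hf(x),i)$ of the logits, with a free matrix $W_H$. It requires the pairwise minimizers to be exactly those $f$ that form a global minimizer together with some column-orthogonal $W_H$. This form is too narrow for feature learning. Call a dataset *rich* if its augmentation distributions are atomless and are carried by disjoint sets.

**Proposition 1.** *Let $2\le m\le N$. On every rich dataset there is a class of three backbones for which no loss $\mathbb E\,l(W_Hf(x),i)$, with any number of logits, is an instancewise equivalent of SCL in the sense of Gan et al.*

### 4.2 Which Pairwise Losses Have an Equivalent?

**Second-order losses.** Consider any loss $\mathcal L(g)=F(\Sigma_g,B_g)$, and define the symmetric function
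$$\Phi(\lambda)=\inf_{A\in\mathbb R^{m\times m}}F\big(AA^\top,\,A\operatorname{diag}(\lambda)A^\top\big).$$

**Theorem 2.** *If $\Phi$ is finite and continuous on $[0,1]^m$, the following are equivalent.*

1. *On some rich dataset, some instancewise loss with real-valued profile is equivalent to $\mathcal L$ on the rank-$m$ backbones $h:\mathcal X\to\mathbb R^m$ with finite range.*
2. *$\Phi$ is nonincreasing in each coordinate, and $\psi\circ\Phi$ is concave for some continuous, strictly increasing $\psi$.*
3. *There is an $R$ such that, on every dataset, R-DIET has a real-valued profile and is equivalent to $\mathcal L$ on all backbones of rank at least $m$.*

Thus, within this family, R-DIET succeeds whenever any instancewise method does.

**Barlow Twins.** Let $\Gamma_{kl}=(B_g)_{kl}/\sqrt{(\Sigma_g)_{kk}(\Sigma_g)_{ll}}$. The Barlow Twins loss (Zbontar et al., 2021) is $\sum_k(1-\Gamma_{kk})^2+\gamma\sum_{k\ne l}\Gamma_{kl}^2$, taken to be $+\infty$ if a denominator vanishes.

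**Proposition 2.** *Let $2\le m<N$ and $\gamma>0$. On every rich dataset there is a class of $m+1$ backbones on which no instancewise loss is equivalent to Barlow Twins, with or without centering.*

**InfoNCE.** Let $x_1=x^+$, and let $x_2,\dots,x_n$ be independent negatives. For $g$ with values in $\mathbb S^{m-1}$, set
$$\mathcal L_{\rm NCE}(g)=\mathbb E\Big[\log\sum_{j=1}^ne^{\beta\langle g(x),g(x_j)\rangle}-\beta\langle g(x),g(x_1)\rangle\Big].$$
Define $J_{\rm NCE}(h)=\inf_\pi\mathcal L_{\rm NCE}(\pi\circ h)$. Here $\pi$ ranges over any family of projectors into the sphere that includes the maps $z\mapsto Az/|Az|$.

**Theorem 3.** *Let the dataset be rich.*

*(a) For all $N\ge3$, $m\ge3$, $n\ge2$ and $\beta>0$, there is a class of three backbones over which every instancewise profile has a minimizer that does not minimize $J_{\rm NCE}$.*

*(b) Fix $n\ge2$, and take $m=N$ and $\beta=\lceil N^{3/5}\rceil^{1/2}\log N$. The class can be chosen so that such a minimizer misses the optimum of $J_{\rm NCE}$ by at least $(\frac1{12}-o(1))\log n$ as $N\to\infty$.*

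A constant embedding has loss $\log n$, so the gap in (b) is a fixed fraction of the relevant range. Theorem 1 of Gan et al. therefore cannot be extended to all architectures, even in its own embedding dimension and with a different instancewise loss.

## 5 How Small Can the Head Be?

The heads of DIET and R-DIET grow linearly with $N$. Rows can be stored outside working memory, as in the s-DIET method of Gan et al. We show that an exact equivalent cannot dispense with them.

**Theorem 4.** *Let $N\ge2$ and $D=m\le N$, and let the dataset be rich. Consider an instancewise loss with $\Theta\subseteq\mathbb R^p$ for which each map $\vartheta\mapsto\ell_\vartheta(z,i)$ is real-valued and locally Lipschitz. Suppose that, on the backbones with finite range, its infimum is attained and it is equivalent to SCL. Then*
$$p\ \ge\ Nm+\frac{m(m+1)}2-1.$$
*A version of R-DIET attains this bound.*

The count includes the last linear layer, which accounts for the term $m(m+1)/2$.

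## 6 Discussion

For covariance-regularized losses, a second view can be exchanged exactly for one trainable vector per instance, including when the network learns its features. For Barlow Twins and InfoNCE, no instancewise loss makes this exchange for all architectures.

Our results concern expected losses. They do not address minibatch bias, weight decay on the last linear layer, or the trajectories of simultaneous stochastic gradient updates. Parts (b) and (c) of Theorem 1 exclude collapsed points. We have not run experiments, and the training speed of R-DIET remains to be measured.

## References

- Alcala, Andreeva, Kobzar, Mixon, Na, Sule & Xie (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
- Balestriero & LeCun (2022). Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. NeurIPS.
- Balestriero & LeCun (2024). The birth of self supervised learning: A supervised theory. NeurIPS workshop.
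- Bardes, Ponce & LeCun (2022). VICReg. ICLR.
- Bojanowski & Joulin (2017). Unsupervised learning by predicting noise. ICML.
- Breiman & Friedman (1985). Estimating optimal transformations for multiple regression and correlation. JASA.
- Casalaina-Martin, Frongillo, Morgan & Waggoner (2017). Multi-observation elicitation. COLT.
- Dai, Li & Schuurmans (2026). Spectral ghost in representation learning. arXiv:2601.20154.
- Frongillo & Kash (2021). Elicitation complexity of statistical properties. Biometrika.
- Gan, Reizinger, Bizeul, Juhos, Ibrahim, Klindt, Balestriero, Brendel & Mirzasoleiman. Occam's razor for SSL: Memory-efficient parametric instance discrimination. OpenReview GFNTbsVFlP.
- Garrido, Chen, Bardes, Najman & LeCun (2023). On the duality between contrastive and non-contrastive self-supervised learning. ICLR.
- HaoChen & Ma (2023). A theoretical study of inductive biases in contrastive learning. ICLR.
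- HaoChen, Wei, Gaidon & Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS.
- Hastie, Tibshirani & Buja (1994). Flexible discriminant analysis by optimal scoring. JASA.
- Jakobsen (2013). Mutual information matrices are not always positive semi-definite. arXiv:1307.6673.
- Jiang, Zhou, Wang, Qu, Mixon, You & Zhu (2023). Generalized neural collapse for a large number of classes. arXiv:2310.05351.
- Johnson, El Hanchi & Maddison (2023). Contrastive learning can find an optimal basis for approximately view-invariant functions. ICLR.
- Kireeva & Mourrat (2023). Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129.
- Ozsoy, Hamdan, Arik, Yuret & Erdogan (2022). Self-supervised learning with an information maximization criterion. NeurIPS.
- Robertson (2026). A global characterization of $f$-divergences yielding PSD mutual-information matrices. arXiv:2601.08929.
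- Zbontar, Jing, Misra, LeCun & Deny (2021). Barlow Twins. ICML.
- Zhai (2025). Contextures: The mechanism of representation learning. arXiv:2504.19792.

# Supplementary Materials

## A Theoretical Analysis and Proofs

### A.1 Technical Setup

We work in $L^2$ of the joint law of $(i,x)$, with norm $\|\cdot\|$. Let $U$ be the $N$-dimensional space of functions of $i$, and let $V$ be the span of the coordinates of $h$. Operators act coordinatewise on $m$-tuples, and the span of a tuple is the span of its coordinates.

A head $W$ is a tuple $w\in U^m$ with Gram matrix $C_W$. The orthogonal projection $\Pi_Ug=\mathbb E[g\mid i]$ has Gram matrix $B_g$. Hence
$$\mathcal L_R(g)=2\|g-\Pi_Ug\|^2+R(\Sigma_g),\qquad \mathcal L_R^{\rm in}(f,W)=2\|f-w\|^2+R(C_W).$$
The operator $K=\Pi_U\Pi_V|_U$ is positive semidefinite, and its $m$ largest eigenvalues are $\lambda(h)$.

**Lemma 1 (Transfer).** *Let $U,V$ be any finite-dimensional subspaces. If $g\in V^m$ and $\dim\operatorname{span}g\le\dim U$, there are $w\in U^m$ and $f\in V^m$ such that $w$ and $g$ have the same Gram matrix and $\|f-w\|=\|g-\Pi_Ug\|$.*

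*Proof.* Let $T$ be the restriction of $\Pi_U$ to $\operatorname{span}g$. By the dimension assumption, it has a polar decomposition $T=O|T|$ in which $O:\operatorname{span}g\to U$ is an isometry. Set $w=Og$ and $f=|T|g$. For $v\in\operatorname{span}g$,
$$\langle Ov,|T|v\rangle=\langle Ov,T|T|v\rangle=\langle v,|T|^2v\rangle=\|Tv\|^2.$$
Therefore $\|Ov-|T|v\|^2=\|v\|^2-\|Tv\|^2=\|v-\Pi_Uv\|^2$. Sum over the coordinates of $g$. ∎

**Lemma 2 (Spectral penalties).** *If $R(C)=r(c)$ for a symmetric function $r$ of the eigenvalues $c$ of $C$, then for every $h$,*
$$I_R(h)=\inf_{c\ge0}\big[2\langle c,\mathbf 1-\lambda(h)\rangle+r(c)\big].$$

*Proof.* The optimal $f$ is $\Pi_Vw$, and $\|w-\Pi_Vw\|^2=\operatorname{tr}C_W-\operatorname{tr}(K\sum_kw^k\otimes w^k)$, where $w^k$ are the coordinates of $w$. The operator $\sum_kw^k\otimes w^k$ has the same nonzero eigenvalues as $C_W$. By von Neumann's trace inequality, the last trace is at most $\sum_kc_k\lambda_k$ when $c$ is sorted decreasingly. Equality holds when $w^k$ is $\sqrt{c_k}$ times the $k$th unit eigenvector of $K$. By rearrangement, allowing unsorted $c$ does not lower the infimum. ∎

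On a rich dataset, every finitely supported conditional law of $z$ given $i$ is realized as $z=h(x)$, by partitioning the views of each instance. For backbones with finite range, call $h_*$ a *mixture* of the $h_j$ with weights $t_j$ if the law of $(h_*(x),i)$ is that convex combination of the laws of $(h_j(x),i)$.

**Lemma 3 (Mixing).** *Every instancewise profile satisfies $I(h_*)\ge\min_jI(h_j)$. If it is real-valued, then $I(h_*)\ge\sum_jt_jI(h_j)$.*

*Proof.* For each $\vartheta$, the expected loss of $h_*$ is the weighted average of the expected losses of the $h_j$. Bound each term below and take the infimum. ∎

### A.2 Proofs for § 4.1

**Proof of Theorem 1(a).** By Lemma 1, every value of (2) is a value of (3) on the same backbone. It remains to find, for each $(f,w)$, an embedding $g\in V^m$ with no greater loss. We may assume $f=\Pi_Vw$.

If $\dim\operatorname{span}w\le\dim V$, apply Lemma 1 with $U$ and $V$ exchanged. This gives $g\in V^m$ and $u\in U^m$ with $\Sigma_g=C_W$ and
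$$\|g-\Pi_Ug\|\le\|g-u\|=\|w-\Pi_Vw\|.$$
This settles the case of rank at least $m$.

Under the monotonicity hypothesis, let $Z$ be the projection of $V$ onto $\operatorname{span}w$, and put $w'=\Pi_Zw$. The coordinates of $w-w'$ lie in $\operatorname{span}w$ and are orthogonal to $Z$, hence to $V$. Thus $\Pi_Vw'=\Pi_Vw$ and $C_{W'}\preceq C_W$. With $f$ optimized, the loss is
$$R(C_W)+2\operatorname{tr}C_W-2\|\Pi_Vw\|^2,$$
so it does not increase when $w'$ replaces $w$. Since $\dim Z\le\dim V$, the first case applies to $w'$. ∎

**Proof of Theorem 1(b) and (c).**

*Step 1: an exact decomposition.* For uncollapsed $(f,W)$, write $C=C_W$ and $G=\mathbb E[w_if^\top]$. Both $C$ and $\Sigma_f$ are invertible because $G$ is. Define
$$S=(C^{-1/2}G\Sigma_f^{-1}G^\top C^{-1/2})^{1/2},\qquad P=C^{1/2}SC^{-1/2},\qquad g=P^{-1}G\Sigma_f^{-1}f.$$
Let $\rho$ be the map on parameters that sends $(f,W)$ to $g$ and keeps $\theta$.

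The projection of $w$ onto $\operatorname{span}f$ is $G\Sigma_f^{-1}f=Pg$. Its Gram matrix is $G\Sigma_f^{-1}G^\top=PCP^\top$, so $\Sigma_g=C$. The matrix $\mathbb E[w_ig^\top]=PC$ is symmetric, so the projection of $g$ onto $\operatorname{span}w$ is $Pw$. In particular, $B_g\succeq PCP^\top\succ0$. By Pythagoras,
$$\|f-w\|^2=\operatorname{tr}C-\operatorname{tr}(PCP^\top)+\|f-Pg\|^2,$$
$$\|g-\Pi_Ug\|^2=\operatorname{tr}C-\operatorname{tr}(PCP^\top)-\|\Pi_Ug-Pw\|^2.$$
Consequently
$$\mathcal L_R^{\rm in}(f,W)=\mathcal L_R(g)+2\|f-Pg\|^2+2\|\Pi_Ug-Pw\|^2.\tag{5}$$

*Step 2: the remainders vanish exactly on lifts.* Let $\Lambda$ denote the lift (4). Since $B_g=P_g\Sigma_gP_g^\top$, the point $\Lambda(g)$ has $C=\Sigma_g$ and $G=\Sigma_f=B_g$. It is therefore uncollapsed, $P=P_g$, $\rho(\Lambda(g))=g$, and both remainders in (5) vanish.

Conversely, suppose both remainders vanish. Then $B_g=PCP^\top=C^{1/2}S^2C^{1/2}$, so $P_g=P$ and $(f,W)=\Lambda(g)$. These identities also hold for the last-layer matrices: each map multiplies that matrix on the left by an $m\times m$ matrix, and $f$ and $g$ have linearly independent coordinates.

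*Step 3: local minimizers and critical points of (3) are lifts.* At such a point, the variations $f\mapsto(I+tE)f$ give $\mathbb E[(f-w_i)f^\top]=0$. Hence $f$ is the projection of $w$ onto $\operatorname{span}f$, that is, $f=Pg$.

For a skew-symmetric $N\times N$ matrix $\Omega$, the variation $W\mapsto e^{t\Omega}W$ preserves $C_W$, so it needs no regularity of $R$. Let $M_f$ have rows $\mathbb E[f\mid i]$. Stationarity gives $\operatorname{tr}(\Omega WM_f^\top)=0$ for all such $\Omega$, so $WM_f^\top=M_fW^\top$. Multiplying on the right by $W$ gives $M_f=WG^\top C^{-1}$. The coordinates of $\Pi_Uf$, and hence those of $\Pi_Ug$, therefore lie in $\operatorname{span}w$. It follows that $\Pi_Ug=Pw$, and Step 2 applies.

*Step 4: conclusion.* The uncollapsed parameter sets are open, and $\Lambda$ and $\rho$ are continuous on them. We have shown
$$\mathcal L_R=\mathcal L_R^{\rm in}\circ\Lambda,\qquad \mathcal L_R^{\rm in}\ge\mathcal L_R\circ\rho,\qquad \rho\circ\Lambda=\mathrm{id}.$$
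Thus $g$ is a local minimizer if and only if $\Lambda(g)$ is. Together with Step 3, this proves (b).

Under the hypotheses of (c), both maps are $C^1$. The remainder in (5) is nonnegative and vanishes on lifts, so its gradient vanishes there. By the chain rule, $g$ is critical if and only if $\Lambda(g)$ is, and Step 3 again gives a bijection. Applying this with $\theta$ frozen shows that a stationary last layer lifts to a stationary last layer and head. Differentiating $\mathcal L_R=\mathcal L_R^{\rm in}\circ\Lambda$ in $\theta$ then gives the equality of gradients.

For the centered variant, write $w=\bar w+\mathbb Ef+b$ with $\mathbb E\bar w=0$. Then $\|f-w\|^2=\|f-\mathbb Ef-\bar w\|^2+|b|^2$, so $b$ decouples and is optimal or stationary only at $0$. The arguments for (a)–(c) apply to $h-\mathbb Eh$, with $U$ replaced by its mean-zero subspace and with rotations of that subspace in Step 3. ∎

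Theorem 1(a) and Lemma 2 give
$$J_{\rm SCL}(h)=m-\sum_k\lambda_k(h)^2.\tag{6}$$
For the constraint $C_W=I$, Lemma 2 gives the profile $2\sum_k(1-\lambda_k)$.

**Proof of Corollary 1.** By Theorem 1(a), the two problems have the same infimum.

Let $(f,W)$ be a minimizer and put $C=C_W$. Stationarity in $w$ gives $\Pi_Uf=Cw$, so $B_f=C^3$. Stationarity in the last layer gives $\Sigma_f=\mathbb E[w_if^\top]=C^2$. The loss is therefore $m-\operatorname{tr}C^2$. The embedding $g=(C^\dagger)^{1/2}f$ has $\Sigma_g=C$ and $B_g=C^2$. Its SCL value is also $m-\operatorname{tr}C^2$, so it is a minimizer.

Conversely, let $g$ minimize SCL. The variations $g\mapsto(I+tE)g$ give $B_g=\Sigma_g^2$. Set $f=\Sigma_g^{1/2}g$ and $w=(\Sigma_g^\dagger)^{1/2}\Pi_Ug$. Then $C_W=\Sigma_g$, both losses equal $m-\operatorname{tr}\Sigma_g^2$, and $(C_W^\dagger)^{1/2}f=g$ almost surely. ∎

**Recovering the lazy-regime theorem.** Let $\mathcal H=\{h\}$. After substituting $f=\Pi_Vw$, the objective in Corollary 1 is a constant plus $\|\sum_kw^k\otimes w^k-K\|_F^2$. By the Eckart–Young theorem, its minimizers are $w=K^{1/2}u=C_W^{1/2}u$, where $u$ is an orthonormal basis of a leading $m$-dimensional invariant subspace of $K$. Since $\Pi_Vu$ has Gram matrix $C_W$, we obtain $(C_W^\dagger)^{1/2}f=\Pi_Vu$.

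By Ky Fan's maximum principle, the pairs $(\Pi_Vu,u)$ are exactly the minimizers under the constraint $C_W=I$. This constraint does not change the optimum of MSE-DIET, because every head is a column-orthogonal matrix times an $m\times m$ matrix. Undoing the rescaling of § 3 gives Theorem 2 of Gan et al.

**Proof of Proposition 1.** In $\mathbb R^2$, let $h_0=\mathbf 1_{\{i=1\}}e_1$ and $h_1=\mathbf 1_{\{i=2\}}e_2$, and let $h_*$ be their equal mixture. The nonzero parts of their spectra are $(1)$, $(1)$ and $(\frac12,\frac12)$. By (6), SCL has minimizers $A_0h_0$ and $A_1h_1$, and none of the form $Ah_*$.

Suppose $l$ gives an equivalent. Then there are column-orthogonal $W_0,W_1$ for which both pairs $(A_jh_j,W_j)$ are global minimizers. In particular, there are at least $m$ logits. The matrix
$$Z=[\,W_0A_0e_1,\ W_1A_1e_2\,]$$
satisfies $Zh_j=W_jA_jh_j$ for $j=0,1$. The loss of the logits $Zh_*$ is the average of two minimal values, so it is minimal. Since $\operatorname{rank}Z\le2\le m$, we can write $Z=W_HA$ with $W_H$ having $m$ orthonormal columns. Equivalence would make $Ah_*$ an SCL minimizer, a contradiction. ∎

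### A.3 Proofs of Theorem 2 and Proposition 2

Fix orthonormal $u_1,\dots,u_m\in U$. For $s_k>0$ and $a_k^2\le s_k$, let $h_{a,s}$ realize
$$z_k=a_ku_k(i)+\sqrt{s_k-a_k^2}\;\xi_k,$$
where the $\xi_k$ are uniform signs, independent of each other and of $i$. Its conditional means are $a_ku_k(i)$, its second moment is $\operatorname{diag}(s)$, and its spectrum consists of the numbers $a_k^2/s_k$. A mixture of such backbones has moments of the same form, with $(a,s)$ averaged.

**Proof of Theorem 2.** If $h:\mathcal X\to\mathbb R^m$ has rank $m$, simultaneous diagonalization of $\Sigma_h$ and $B_h$ gives $J(h)=\Phi(\lambda(h))$.

*(1) ⇒ (2).* Equivalence gives $I=\psi_0\circ J$ for a strictly increasing real function $\psi_0$ on $\Phi([0,1]^m)$. Put $\varphi_0=\psi_0\circ\Phi$. By Lemma 3, the function
$$(a,s)\mapsto\varphi_0(a_1^2/s_1,\dots,a_m^2/s_m)$$
is concave. Taking $a=s$ shows that $\varphi_0$ is concave, and hence continuous, on $(0,1)^m$. Taking $s=\mathbf 1$ gives a concave function that is even in each $a_k$. Thus $\varphi_0$ and $\Phi$ are nonincreasing on $[0,1]^m$, and $\varphi_0$ is bounded.

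The monotone function $\psi_0$ maps the interval $\Phi((0,1)^m)$ onto the interval $\varphi_0((0,1)^m)$, so it is continuous there. This restriction is bounded, and so extends to a continuous, strictly increasing $\psi$ on the closure $\Phi([0,1]^m)$. By continuity, $\psi\circ\Phi$ is concave on the closed cube.

*(2) ⇒ (3).* Put $\varphi=\psi\circ\Phi$ and, for $c\ge0$, define
$$r(c)=\max_{\lambda\in[0,1]^m}\big[\varphi(\lambda)-2\langle c,\mathbf 1-\lambda\rangle\big],\qquad L_c(\lambda)=2\langle c,\mathbf 1-\lambda\rangle+r(c).$$
The function $r$ is symmetric, and $L_c\ge\varphi$. At each interior point, $\varphi$ has a supergradient $-2c$ with $c\ge0$, and $L_c=\varphi$ at that point.

For a boundary point $\lambda$, fix an interior point $\lambda^\circ$ and choose $c$ so that $L_c=\varphi$ at $\lambda_t=(1-t)\lambda+t\lambda^\circ$. Then $(1-t)L_c(\lambda)\le\varphi(\lambda_t)-t\varphi(\lambda^\circ)$. Letting $t\downarrow0$ shows that $\inf_cL_c=\varphi$ on the whole cube. With $R$ defined by $r$, Lemma 2 gives $I_R(h)=\varphi(\lambda(h))$.

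If $h$ has rank at least $m$, the coordinates of each embedding $Ah$ lie in an $m$-dimensional subspace of $V$. By Cauchy interlacing, the spectrum of that subspace is coordinatewise at most $\lambda(h)$, with equality for a leading subspace. Since $\Phi$ is nonincreasing, $J(h)=\Phi(\lambda(h))$. Hence $I_R=\psi\circ J$.

*(3) ⇒ (1)* is immediate. ∎

**Proof of Proposition 2.** Choose the $u_k$ with mean zero, so that centering has no effect. For $j\in[m]$, let $h_j=h_{a,s}$ with $a=s=\mathbf 1-\varepsilon e_j$. Their equal mixture $h_*$ has spectrum $(1-\varepsilon/m)\mathbf 1$, and taking $A=I$ gives $J(h_*)\le\varepsilon^2/m$. By Lemma 3 and symmetry, it suffices to prove $J(h_m)>\varepsilon^2/m$ for small $\varepsilon>0$.

Whiten $h_m$ and normalize the rows of $A$. The minimum is attained by compactness. With $v=Ae_m$, we have
$$\Gamma=A\operatorname{diag}(1,\dots,1,1-\varepsilon)A^\top,\qquad \Gamma_{kk}=1-\varepsilon v_k^2.$$
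The loss is $\varepsilon^2\sum_kv_k^4+\gamma\delta^2$, where $\delta$ is the Frobenius norm of the off-diagonal part of $\Gamma$.

Suppose this is at most $\varepsilon^2/m$ along a sequence $\varepsilon\to0$. Then $|v|^4\le m\sum_kv_k^4\le1$, $\max_kv_k^2\le m^{-1/2}$, and
$$\gamma\delta^2\le\varepsilon^2(1-|v|^4)/m.\tag{7}$$
For small $\varepsilon$, we get $\lambda_{\min}(\Gamma)\ge1-\varepsilon m^{-1/2}-\delta>0$. Hence $A$ is invertible and $v^\top\Gamma^{-1}v=1/(1-\varepsilon)$. It follows that
$$1\ge|v|^2\ge\frac{1-\varepsilon m^{-1/2}-\delta}{1-\varepsilon}.$$
This forces both $\delta\ge\varepsilon(1-m^{-1/2})$ and $|v|\to1$, contradicting (7). ∎

### A.4 Proof of Theorem 3

By Lemma 3, it suffices to find $h_0,h_1$ whose equal mixture $h_*$ has smaller $J_{\rm NCE}$ than both, by the stated margin in (b).

For a backbone with finite range, let $r(z,z')$ be the density of $(h(x),h(x^+))$ with respect to the product of its marginals. Let $\mathbb E_0$ denote expectation over independent $z,z_1,\dots,z_n$ drawn from the marginal. Put $r_j=r(z,z_j)$, $\bar r=\frac1n\sum_jr_j$ and $\eta(t)=t\log t$.

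Place the positive sample at a uniformly random position. The observed tuple then has density $\bar r$, and the position has posterior $q_j=r_j/(n\bar r)$. InfoNCE is the cross-entropy for predicting this position, so
$$\mathcal L_{\rm NCE}=\log n-\mathbb E_0[\eta(r_1)-\eta(\bar r)]+\mathbb E\,\mathrm{KL}(q\,\|\,\text{softmax of the logits}).\tag{8}$$

**Part (a).** Let $u_i=\sqrt2(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$. Since $N\ge3$, we have $\mathbb Eu_i=0$ and $\mathbb Eu_iu_i^\top=I$. For the vertex set $T$ of a regular polygon on the unit circle, let the backbone output $(v,1)\in\mathbb R^3$, where
$$\Pr(v\mid i)=\frac{1+\varepsilon\langle u_i,v\rangle}{|T|},\qquad v\in T,$$
and $\varepsilon>0$ is small. Then $v$ is uniform on $T$, and $r(v,v')=1+\varepsilon^2\langle v,v'\rangle$.

Take a triangle for $h_0$ and its negative for $h_1$. Their equal mixture corresponds to the hexagon. In all three cases $\mathbb E_0\langle v,v'\rangle^2=\frac12$. The third moment $\kappa=\mathbb E_0\langle v,v'\rangle^3$ equals $\frac14$ for the triangles and $0$ for the hexagon.

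Given the anchor, the variables $r_j-1$ are independent and centered under $\mathbb E_0$. The expansion $\eta(1+t)=t+t^2/2-t^3/6+O(t^4)$ gives
$$\mathbb E_0[\eta(r_1)-\eta(\bar r)]=\frac{1-n^{-1}}4\,\varepsilon^4-\frac{1-n^{-2}}6\,\kappa\,\varepsilon^6+O(\varepsilon^8).$$

For $h_0$ and $h_1$, discard the nonnegative KL term in (8). For $h_*$, use
$$g=\big(\varepsilon v/\sqrt\beta,\ \sqrt{1-\varepsilon^2/\beta},\ 0,\dots,0\big),$$
which is linear in $h_*$ and has unit norm. Up to a common constant, its logits equal $\log r_j+O(\varepsilon^4)$. By Hoeffding's lemma, changing each logit by at most $\delta$ gives KL divergence at most $\delta^2/2$. The KL term is thus $O(\varepsilon^8)$, and
$$\min_{j=0,1}J_{\rm NCE}(h_j)-J_{\rm NCE}(h_*)\ge\frac{1-n^{-2}}{24}\,\varepsilon^6-O(\varepsilon^8).$$
This is positive for small $\varepsilon$.

**Part (b).** Put $s=\lceil N^{3/5}\rceil$ and define two backbones in $\mathbb R^N$:

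- With probability $\frac13$, $h_0$ is *truthful* and outputs $e_i$. Otherwise it outputs an independent uniform basis vector.
- $h_1$ outputs $\mathbf 1_T/\sqrt s$, where $T$ is a uniform $s$-subset of $[N]$ containing $i$.

For $h_0$, with probability $\frac89$ at least one of the two views is not truthful. On this event, the positive and the negatives are exchangeable given the anchor, so the conditional loss is at least $\log n$. The loss is always nonnegative, so $J_{\rm NCE}(h_0)\ge\frac89\log n$.

For $h_1$, we have $r(T,T')=N|T\cap T'|/s^2$. Under independence, $|T\cap T'|$ is hypergeometric with variance at most $s^2/N$. Since $\eta(t)\le t(t-1)$, we get $\mathbb E_0\eta(r_1)\le N/s^2$. Jensen's inequality gives $\mathbb E_0\eta(\bar r)\ge0$. By (8), $J_{\rm NCE}(h_1)\ge\log n-N^{-1/5}$.

For the mixture, use $g=h_*$. Its logits $t_1,\dots,t_n$ are nonnegative, so the loss of a tuple is at most
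$$\log\big(1+(n-1)e^{-t_1}\big)+\sum_{j\ge2}t_j.$$
Each negative logit has mean $\beta|\mathbb Eh_*|^2\le\beta s/N=O(N^{-1/10}\log N)$. The positive logit is at least $\log N$ on two disjoint events:

- One view uses $h_1$ and the other uses $h_0$ truthfully. This has probability $\frac16$.
- Both views use $h_0$ truthfully. This has probability $\frac1{36}$.

Hence $J_{\rm NCE}(h_*)\le\frac{29}{36}\log n+o(1)$. Since $\frac89-\frac{29}{36}=\frac1{12}$, the claim follows. ∎

### A.5 Proof of Theorem 4

Let $M\in\mathbb R^{N\times m}$ have rows $\mathbb E[h\mid i]/\sqrt N$. The pair $t=(M,\Sigma_h)$ lies in a space of dimension $k=Nm+m(m+1)/2$. For invertible $\Sigma=\Sigma_h$, (6) reads
$$J(t)=m-\operatorname{tr}X^2,\qquad X=M\Sigma^{-1}M^\top.$$

*Step 1: an open set of moments.* On $\{-1,0,1\}^m\times[N]$, the functions $\mathbf 1_{\{i=j\}}$, $\mathbf 1_{\{i=j\}}z_a$ and $z_az_b$ ($a\le b$) are linearly independent. Choose a strictly positive law on this set with $i$ uniform and $\operatorname{rank}M=m$. For example, mix the uniform law with the law having $z=e_i$ for $i\le m$ and $z=0$ otherwise.

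By linear independence, there is an affine family of laws through this one, with $i$ uniform, parametrized by their moments $t$ in an open ball $\mathcal O$. Shrink $\mathcal O$ so that all the laws are positive and have $\operatorname{rank}M=m$ and $\Sigma\succ0$. Richness realizes each law by a backbone.

*Step 2: $J$ is strictly concave on $\mathcal O$.* Let $t$ be the midpoint of $t_0$ and $t_1$, and put $H=M\Sigma^{-1}$ and $H_j=M_j\Sigma_j^{-1}$. Expanding gives
$$\tfrac12(X_0+X_1)=X+\tfrac12\sum_{j=0,1}(H_j-H)\Sigma_j(H_j-H)^\top.$$
All terms are positive semidefinite, so
$$\operatorname{tr}X^2\le\operatorname{tr}\Big(\frac{X_0+X_1}2\Big)^2\le\frac{\operatorname{tr}X_0^2+\operatorname{tr}X_1^2}2.$$
Equality throughout forces $H_0=H_1=H$ and $X_0=X_1$. Since $X_j=H\Sigma_jH^\top$ and $H$ has rank $m$, this gives $\Sigma_0=\Sigma_1$ and then $M_0=M_1$.

The continuous map $\nabla J$ is therefore injective on $\mathcal O$, and its image is open by invariance of domain. It never vanishes, because homogeneity gives $\langle\nabla J(t),t\rangle=-2\operatorname{tr}X^2<0$. The directions $\nabla J/|\nabla J|$ thus fill a nonempty open subset of $\mathbb S^{k-1}$.

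*Step 3: the parameters must cover these directions.* On $\mathcal O$, the expected instancewise loss has the form $a(\vartheta)+\langle b(\vartheta),t\rangle$, with $b$ locally Lipschitz. Let $\vartheta$ be optimal at $t$. If $J(t')>J(t)$, equivalence gives
$$\langle b(\vartheta),t'-t\rangle\ge I(t')-I(t)>0.$$
Every direction having positive inner product with $\nabla J(t)$ thus has positive inner product with $b(\vartheta)$. Hence $b(\vartheta)$ is a positive multiple of $\nabla J(t)$.

The locally Lipschitz map $b/|b|$, defined on $\{b\ne0\}\subseteq\mathbb R^p$, therefore covers an open subset of $\mathbb S^{k-1}$. Locally Lipschitz maps do not increase Hausdorff dimension, so $p\ge k-1$.

*Step 4: attainment.* Take $R(C)=-2\operatorname{tr}C$ when $\|C\|_F=1$, and $R(C)=+\infty$ otherwise. Lemma 2 and (6) give
$$I_R(h)=-2|\lambda(h)|=-2\sqrt{m-J_{\rm SCL}(h)}.$$
This is strictly increasing in $J_{\rm SCL}$, and the proof of Lemma 2 shows that the infimum is attained.

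The loss is invariant under $(A,w_i)\mapsto(OA,Ow_i)$ for orthogonal $O$. By QR factorization we may take $A$ upper triangular, which uses $m(m+1)/2$ parameters. The set $\{W:\|C_W\|_F=1\}$ is a smooth radial image of $\mathbb S^{Nm-1}$, so $Nm-1$ spherical angles parametrize it smoothly and surjectively. The total is $k-1$. ∎

## B Extended Related Works

The closest work is that of Gan et al., from whom we take the question and the notion of an instancewise equivalent. Spectral descriptions of SSL optima for unrestricted or linear encoders appear in HaoChen et al. (2021), Balestriero & LeCun (2022), Johnson et al. (2023), Zhai (2025) and Dai et al. (2026). Garrido et al. (2023) relate sample-contrastive and dimension-contrastive losses, both of which use two views. Jiang et al. (2023) and Alcala et al. (2026) study cross-entropy with more classes than dimensions, with unconstrained features.

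For the whitening constraint, the value identity in Theorem 1(a) is the classical link between canonical correlation, alternating conditional expectations and optimal scoring (Breiman & Friedman, 1985; Hastie et al., 1994). Lemma 1 builds on that symmetry between two subspaces. Our additions are arbitrary regularizers, the decomposition (5), and the converse in Theorem 2. Balestriero & LeCun (2024) also identify SSL objectives with supervised objectives under implicit labels. Bojanowski & Joulin (2017) regress onto per-instance targets, which they assign from a fixed set.

Lemma 3 is the standard concavity of a Bayes risk. The use of mixtures and dimension counts to obstruct a loss comes from property elicitation (Frongillo & Kash, 2021). Casalaina-Martin et al. (2017) study there the trade-off between the number of observations and the number of parameters.

The failure of positive semidefiniteness and of mixing inequalities for mutual information is known (Jakobsen, 2013; Kireeva & Mourrat, 2023). Robertson (2026) characterizes the $f$-informations that are positive semidefinite. Theorem 3(a) uses the same weak-dependence effect as the last two works. It realizes that effect with unit-norm embeddings, at any temperature and with any number of negatives, and Theorem 3(b) obtains a gap of order $\log n$.
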